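# Learning from Concealed Labels with Correlated Label Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from concealed labels, a respondent is shown a random set of insensitive labels and either picks the true one or answers "none". The sets are drawn independently, so everyone contributes noise, and a sensitive class with far fewer than $\sqrt n$ of the $n$ respondents cannot be detected. We ask how the sets should be drawn *jointly*. For every model, we determine the best possible error in estimating the risk on the sensitive class, up to a factor $O(\sqrt{\log n})$. At a fixed level of one-sided differential privacy, with at most $k$ sensitive respondents, this error is $\sqrt k$ plus an explicit factorization norm of the loss matrix. The upper bound comes from publishing one noisy checksum of the sets before anyone answers. The lower bound covers all joint distributions of the sets and all estimators. For the size of a rare sensitive class we find the exact asymptotic mean squared error: the number of insensitive respondents in the original variance is replaced by the number of sensitive ones.

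## 1 Introduction

Weak supervision is often used because people will not disclose their labels. Li et al. [13] proposed *concealed labels* for this situation. Each respondent sees $L$ of the $K$ insensitive labels, and answers "none" if the true label is missing. Nobody is asked about the sensitive class and nobody has to lie, yet the classification risk can be estimated without bias.

A difficulty is that sensitive classes, such as a disease, are often rare. Suppose that $k$ of $n$ respondents are sensitive. The unbiased estimate of $k$ has variance $(n-k)(K-L)/L$, all of it caused by insensitive respondents who happened not to see their label. For $n=10^6$, $k=1000$, $K=9$ and $L=1$, the standard deviation exceeds $2800$.

In this paper, we ask whether concealment requires this noise, or whether it comes from drawing the label sets independently. We keep the answering rule and the privacy guarantee, and optimize over all joint distributions of the sets. In the example, the standard deviation falls below $150$. Our contributions are the following.

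1. We propose a *checksum design*. Whoever draws the label sets publishes a noisy linear summary of them, and never sees an answer. The resulting risk estimator is unbiased, and the noise of the insensitive respondents cancels in it.
2. We characterize the minimax error for every loss matrix, up to a factor $O(\sqrt{\log n})$, and show that both ends of this range occur. We also determine the cost of keeping all sets at size $L$, and the exact constant for counting the sensitive class.
3. We show that polylogarithmically many sensitive respondents suffice to learn detectors such as boxes. With independent sets, order $\sqrt n$ are needed even to choose between two detectors.

Section 2 discusses earlier work. Section 3 presents the design and its analysis, Section 4 works out examples, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Related work

Our question connects privacy-label learning with the private release of linear queries.

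### 2.1 Privacy-label learning

Complementary labels [12], concealed labels [13] and label-subset queries [17] randomize each annotation separately, as randomized response does [18]. Concealed labels are also a form of positive and unlabeled data [7], for which Coudray et al. [3] give near-minimax risk bounds under independent labeling.

The guarantee we use is the one-sided differential privacy of Doudalis et al. [4]. Their truthful mechanism releases each insensitive record independently. Murakami and Kawamoto [14] study a related local notion.

Correlated randomness is known to help in other protocols, including distributed noise generation [5], card-based protocols [8] and joint randomized response [19]. There each respondent submits an encoding of the sensitive value. Here the respondent can only name the true label or say "none". We are not aware of earlier bounds for correlated designs under this restriction.

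### 2.2 Private linear queries

Linear queries are well understood when a trusted curator sees the data [1, 9, 10, 15]. Edmonds, Nikolov and Ullman [6] characterize the non-interactive local model by an approximate $\gamma_2$ norm. We borrow their use of factorizations for upper bounds and of duality for hard instances.

Cheu and Ullman [2] prove lower bounds for pan-private algorithms by a hybrid argument, and Lemma 4(b) is a continuous version of that idea. Neither model includes ours, in which individual labels are published exactly and may be arbitrarily dependent. Lemma 4(a) handles this dependence. Our estimator is related to the difference estimator of survey sampling [16].

## 3 Methodology

In this section, we formalize joint designs, construct the estimators and state their optimality. Throughout, $c$ and $C$ denote positive universal constants.

### 3.1 Problem setup

Respondent $i\in[n]$ has a public instance $x_i$ and a fixed label $y_i\in[K]\cup\{cl\}$, where $cl$ is the sensitive label. Let $S=\{i:y_i=cl\}$. The respondent receives a set $Y_i\subseteq[K]$ and answers $s_i=y_i$ if $y_i\in Y_i$, and $s_i=\text{none}$ otherwise. Put $r_i=\mathbf 1[s_i\ne\text{none}]$.

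A *design* is a joint distribution of $(W,Y_1,\dots,Y_n)$, where $W$ is a public message. It may depend on the instances but not on the labels. The learner sees the transcript $T=(W,s_1,\dots,s_n)$. In a *product design*, the sets are independent given $W$.

**Definition 1** (Concealment). A design is *$\tau$-concealing* if
$$P_y(T\in O)\le(1+\tau)\,P_{y'}(T\in O)$$
for every event $O$, whenever $y'$ is obtained from $y$ by changing one label $cl$ to an insensitive label.

This is one-sided differential privacy [4] with $e^\varepsilon=1+\tau$. The design of [13], with the sets hidden, is a product design with $\tau=L/(K-L)$. Disclosing the sets gives no finite $\tau$, because "none" then rules out every label in $Y_i$.

**The target.** The loss on insensitive respondents can be estimated directly from those who answer. The hard part of the risk is
$$Q(f)=\sum_{i\in S}A_{fi},\qquad A_{fi}=\mathcal L(f(x_i),cl).$$
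We allow any finite matrix $A$ with entries in $[-1,1]$. We include a row of ones, so that $|S|$ is among the targets. Let $N\le n$ be the number of distinct columns of $A$, and put $\ell=\ln(2N)$.

Suppose the sets are independent and contain each insensitive label with probability $q$. The risk rewrite of [13], applied respondent by respondent, gives the unbiased estimator
$$\widetilde Q_A(f)=\sum_{i=1}^nA_{fi}\Big(1-\frac{r_i}{q}\Big),\qquad \operatorname{Var}\widetilde Q_A(f)=\frac{1-q}{q}\sum_{i\notin S}A_{fi}^2. \tag{1}$$

**Minimax error.** Let $g_i\in[K]$ be a public guess of label $i$, for example from a classifier trained on an earlier batch. Let $\mathcal Y(k,m)$ consist of the label vectors with $|S|\le k$ in which at most $m$ insensitive labels differ from their guesses. For $m=n$ the guesses carry no information. Define
$$\mathrm{err}=\inf\ \max_{y\in\mathcal Y(k,m)}\ \max_f\ \Big(\mathbb E\big(\widehat Q(f)-Q(f)\big)^2\Big)^{1/2},$$
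where the infimum is over $\tau$-concealing designs and estimators based on $T$. We write $\mathrm{err}_{\rm prod}$ for the restriction to product designs, and $\mathrm{err}_L$ for the restriction to designs with all $|Y_i|=L$. Always answering zero has error at most $k$, so a useful estimator needs error $o(k)$.

### 3.2 Unbiased risk estimator

We first need suitable noise. Pure privacy is known to cost only polylogarithmic factors more than Gaussian noise [15]. We use the following explicit form of this fact.

**Lemma 2.** Let $v_1,\dots,v_N$ lie in the Euclidean unit ball and let $0<\eta\le1$. There is a centered random vector $\xi$ with a positive density $\nu$ such that, for all $w$ and $j$,
$$\nu(w\pm v_j)\le e^\eta\nu(w),\qquad \mathbb E\langle w,\xi\rangle^2\le\frac{16\ell}{\eta^2}\|w\|_2^2 .$$

**Proof Sketch.** We add rare long jumps along the vectors $\pm v_j$ to a Gaussian. The jumps bound the density ratio at long range, and convexity transfers the bound to unit steps. Appendix A gives the details. $\square$

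For a matrix $B$, the norm $\gamma_2(B)$ is the least $\gamma$ such that $B_{fi}=\langle w_f,v_i\rangle$ with $\|v_i\|_2\le1$ and $\|w_f\|_2\le\gamma$. Let $B$ have at most $N$ distinct columns. Fix an optimal factorization in which equal columns have equal $v_i$, and take $\xi$ from Lemma 2.

**The checksum design.** Draw the sets independently of each other and of $\xi$, so that each contains each insensitive label with probability $q\in(0,1)$. Publish
$$W=\sum_{i=1}^nz_iv_i+\xi,\qquad z_i=\mathbf 1[g_i\in Y_i].$$
Given $W$, the sets are correlated. The learner subtracts the respondents who answered:
$$\widehat Q_B(f)=\frac1q\Big\langle w_f,\ W-\sum_{i=1}^nr_iv_i\Big\rangle. \tag{2}$$

We use two kinds of sets.

- *Fixed-size sets* are uniform $L$-subsets, as in [13], so $q=L/K$. For these, let $H=\{i\notin S:y_i\neq g_i\}$.
- *All-or-nothing sets* equal $[K]$ with probability $q$ and are empty otherwise. The guesses then play no role, and we let $H=\emptyset$.

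**Theorem 3.** The checksum design is $\tau$-concealing with $\tau=e^\eta q/(1-q)$. For every label vector, $\widehat Q_B(f)$ has mean $\sum_{i\in S}B_{fi}$, and
$$\operatorname{Var}\widehat Q_B(f)\le\frac{1-q}{q}\sum_{i\in S}B_{fi}^2+\frac2q\sum_{i\in H}B_{fi}^2+\frac{16\,\ell\,\gamma_2(B)^2}{q^2\eta^2}. \tag{3}$$

*Proof.* Fix a respondent $i$ and a label $j\in[K]$. Condition on all other sets, which fixes the other answers. By Lemma 2, the densities of $W$ given $z_i=0$ and given $z_i=1$ are within a factor $e^\eta$. Let $\nu_-$ be their minimum.

The density of $W$ on the event $\{j\in Y_i\}$ is at most $qe^\eta\nu_-$. On $\{j\notin Y_i\}$ it is at least $(1-q)\nu_-$. A sensitive respondent says "none" on both events, and a respondent with label $j$ says it on the second. The likelihood ratio is therefore at most $1+e^\eta q/(1-q)$.

For the estimator, write
$$q\,\widehat Q_B(f)=\sum_iB_{fi}(z_i-r_i)+\langle w_f,\xi\rangle .$$
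The summands are independent. For $i\in S$, the difference $z_i-r_i$ is Bernoulli$(q)$. For $i\in H$, it has mean zero and second moment at most $2q$. For every other $i$ it is zero. This gives the mean and (3). $\square$

The example in Section 1 has $\tau=1/8$. At this same $\tau$, take all-or-nothing sets, $\eta=1/2$ and a single row of ones. Then (3) is less than $150^2$.

### 3.3 Combined risk estimator

When $\gamma_2(A)$ is large, a checksum for all of $A$ is too noisy. We therefore split $A=B+D+E$. We use the checksum for $B$, use estimator (1) for $D$, and ignore $E$:
$$\widehat Q(f)=\widehat Q_B(f)+\widetilde Q_D(f). \tag{4}$$
The cost of the best split is
$$\Gamma=\Gamma(A)=\min_{A=B+D+E}\left\{\frac{\gamma_2(B)}{\tau}+\frac{\|D\|_{\rm row}}{\sqrt\tau}+k\|E\|_{\max}\right\}. \tag{5}$$
Here $\|D\|_{\rm row}$ is the largest Euclidean norm of a row, and $\|E\|_{\max}$ is the largest absolute entry.

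### 3.4 Practical implementation

**Computation.** Problem (5) is a semidefinite program of size polynomial in that of $A$. Any feasible split and factorization give a valid design, so explicit feature maps can be used instead. The noise is a Gaussian plus a geometric number of jumps, and is easy to sample.

**Trust.** The party that draws the sets must keep them and $\xi$ secret, and can erase both once the sets are delivered. This is an additional assumption compared with respondents drawing their own sets. That party needs no labels or answers.

### 3.5 Estimation error bound

We now show that no design does much better than (4). Fix any $\tau$-concealing design. Let $\mu_S$ be the law of $T$ when $S$ is the sensitive set and all other labels equal their guesses. Put $\mu=\mu_\emptyset$ and
$$h_i=\frac{d\mu_{\{i\}}}{d\mu}-1,\qquad h=(h_1,\dots,h_n).$$
These densities exist by Definition 1.

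For $u\in\mathbb R^n$, let $u^+$ and $u^-$ be its positive and negative parts. Let the random set $S^\pm$ contain each $i$ independently with probability $1-e^{-u_i^\pm}$, and let $P_u^\pm=\mathbb E\,\mu_{S^\pm}$.

**Lemma 4.** (a) For every matrix $U$ with rows $U_f$,
$$\sum_f\mathbb E_\mu|\langle U_f,h\rangle|\le\tau\|U\|_{\infty\to1}+\sqrt\tau\sum_f\|U_f\|_2,$$
where $\|U\|_{\infty\to1}=\max_{\|b\|_\infty\le1}\|Ub\|_1$.

(b) For every $u$, we have $\mathrm{TV}(P_u^+,P_u^-)\le\frac12\,\mathbb E_\mu|\langle u,h\rangle|$.

Part (a) limits what any design reveals about one sensitive respondent. Part (b) extends this to many, using the fact that turning answers into "none" can be done in any order. Appendix B proves both parts. They lead to our main result.

**Theorem 5.** Let $0<\tau\le1$, $1/\tau\le k\le n$ and $0\le m\le n$. For every matrix $A$ as in Section 3.1, the following hold.

(a) Over all designs,
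$$c\Big(\sqrt{k/\tau}+\Gamma\Big)\le\mathrm{err}\le C\Big(\sqrt{k/\tau}+\Gamma\sqrt{\ln(2N)}\Big).$$

(b) If $\tau=2L/(K-L)$, the same bounds hold for $\mathrm{err}_L$ after adding $\min\{k,\sqrt{m/\tau}\}$ inside both brackets.

(c) For product designs,
$$c\min\{k,\sqrt{n/\tau}\}\le\mathrm{err}_{\rm prod}\le\min\{k,\sqrt{n/\tau}\}.$$

The proof is in Appendix C. Thus a product design has trivial error until $k$ reaches $\sqrt{n/\tau}$, however simple the model is. A joint design depends on the population only through the matrix $A$. Fixed-size sets gain from correlation to the extent that the insensitive labels can be guessed, while variable-size sets need no guesses.

For counting, we obtain the constant as well (Appendix D).

**Theorem 6.** Let $A$ be a single row of ones and fix any $\tau>0$. If $k\to\infty$ and $n/k\to\infty$, then
$$\mathrm{err}^2=(1+o(1))\,k/\tau .$$

At the same privacy level, estimator (1) has variance $(n-|S|)/\tau$.

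Finally we consider learning a detector $f:\mathcal X\to\{0,1\}$ for the sensitive class. As the class is rare, we use the balanced error $\mathrm{BE}(f)$, the average of the false negative and false positive rates on the $n$ respondents.

**Corollary 7.** Let $\tau\le1$ and $1\le|S|=k\le n/2$. Consider $M$ detectors, and let $\gamma$ be the $\gamma_2$ norm of the matrix $(f(x_i))$. A $\tau$-concealing checksum design yields a detector $\hat f$ among them with
$$\mathbb E\,\mathrm{BE}(\hat f)-\min_f\mathrm{BE}(f)\le C\left(\sqrt{\frac{\ln(2M)}{\tau k}}+\frac{\gamma\sqrt{\ln(2n)\ln(2M)}}{\tau k}\right).$$
In contrast, for even $n$ there are two detectors such that, under any $\tau$-concealing product design, every rule for choosing between them has worst-case expected excess at least $\frac14\big(1-\sqrt{e^{2\tau k^2/n}-1}\big)$.

Appendix E gives the proof.

## 4 Examples

In this section, we evaluate the bounds on concrete models. The results are analytical, and we report no experiments.

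### 4.1 Models that gain from correlation

**Linear models with square loss.** Consider the one-versus-rest square loss used in [13], with instances and weights of bounded Euclidean norm, rescaled to $[0,1]$. Then $A_{fi}$ is an inner product of a bounded vector with $(1,x_i,x_ix_i^\top)$. So $\gamma_2(A)=O(1)$, with a constant depending on $K$ and the norm bounds. By Theorem 5, $\mathrm{err}=\Theta(\sqrt{k/\tau})$ once $k\ge\ln(2n)/\tau$.

**Boxes.** An interval of ranks is a disjoint union of $O(\log n)$ dyadic intervals, and each point lies in $O(\log n)$ dyadic intervals. Hence intervals have $\gamma=O(\log n)$. Tensoring these factorizations gives $\gamma=O(\log^dn)$ for axis-parallel boxes in $\mathbb R^d$, with $d$ fixed. Boxes induce $M=O(n^{2d})$ distinct detectors. By Corollary 7, the excess balanced error vanishes when $k\gg\log^{d+1}n/\tau$.

### 4.2 A model that does not

Let $n$ be a power of two, and let $A$ be the $n\times n$ Hadamard matrix of parities. Its operator norm is $\sqrt n$, and the trace norm of any $B$ is at most $n\gamma_2(B)$. So every split satisfies
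$$n^2=\langle A,B+D+E\rangle\le n^{3/2}\gamma_2(B)+n^{3/2}\|D\|_{\rm row}+n^2\|E\|_{\max}.$$
Since $\tau\le1$, this gives $\Gamma\ge\min\{k,\sqrt{n/\tau}\}$.

Independent sets are therefore optimal here up to a constant, and the lower bound in Theorem 5(a) is attained. A curator who sees the labels achieves error $o(k)$ already for $k\gg\log^2n/\tau$ [1]. Correlated sets thus cannot replace a curator.

### 4.3 Necessity of the logarithm

Let $d\ge32$, $\tau\le1$ and $k=\lfloor d/(16\tau)\rfloor$. Take $k$ respondents at each point of $\{\pm1\}^d$. Let the rows of $A$ be the $d$ coordinates and the row of ones. Then $N=2^d$ and $\gamma_2(A)\le\sqrt{d+1}$, so $\sqrt{k/\tau}+\Gamma=O(\sqrt d/\tau)$.

A packing argument in the style of [10] shows that $\mathrm{err}\ge k/3$. Suppose an estimator has smaller error, and let $S$ be the respondents at a point $v$. Each estimated coordinate has the wrong sign with probability at most $1/9$. So the sign vector is within Hamming distance $d/4$ of $v$ with probability at least $5/9$.

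Under $\mu$, this event has probability at most $e^{-d/8}$ on average over $v$, by Hoeffding's inequality. Concealment gives $\mu_S\le(1+\tau)^k\mu\le e^{d/16}\mu$. Hence $5/9\le e^{-d/16}$, which is false.

Thus $\mathrm{err}\ge cd/\tau$, and the factor $\sqrt{\ln(2N)}$ in Theorem 5(a) cannot be removed.

## 5 Conclusion

The $\sqrt n$ noise in learning from concealed labels comes from drawing the label sets independently. Concealment itself costs $\sqrt{k/\tau}+\Gamma$, up to a factor $\sqrt{\ln(2N)}$, and a single published checksum achieves this bound.

Two questions remain. We have not located each individual matrix within the logarithmic range. Our general lower bound also concerns risk estimation, and selecting a good classifier may be easier for some models.

## A Proof of Lemma 2

Put $\beta=1/(2N)$, $\sigma^2=4\ell/\eta^2$ and $\lambda=4\ell/\eta>1$. Define
$$\xi=\sigma G+\lambda\sum_{t=1}^JV_t .$$
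Here $G$ is standard Gaussian, $P(J=j)=(1-\beta)\beta^j$ for $j\ge0$, and each $V_t$ is uniform on the list $\pm v_1,\dots,\pm v_N$. All these variables are independent.

The vector $\xi$ is centered, and $\mathbb EJ=1/(2N-1)$. Since $\ell/(2N-1)\le\ln2$,
$$\mathbb E\langle w,\xi\rangle^2\le(\sigma^2+\lambda^2\,\mathbb EJ)\|w\|_2^2\le\frac{(4+16\ln2)\,\ell}{\eta^2}\|w\|_2^2\le\frac{16\ell}{\eta^2}\|w\|_2^2 .$$

Let $v=\pm v_j$. With probability at least $\beta^2$, we have $J\ge1$ and $V_1=-v$. Given this event, $\xi+\lambda v$ again has density $\nu$. Therefore
$$\nu(w)\ge\beta^2\nu(w+\lambda v)=e^{-2\ell}\nu(w+\lambda v).$$

Since $\nu$ is a mixture of Gaussians with covariance $\sigma^2I$, the function $\nu(w+tv)\,e^{t^2\|v\|_2^2/(2\sigma^2)}$ is a mixture of exponentials in $t$, and hence log-convex. As $\|v\|_2\le1$, the function $\psi(t)=\ln\nu(w+tv)+t^2/(2\sigma^2)$ is convex. It follows that
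$$\ln\frac{\nu(w+v)}{\nu(w)}\le\psi(1)-\psi(0)\le\frac{\psi(\lambda)-\psi(0)}{\lambda}\le\frac{2\ell}{\lambda}+\frac{\lambda}{2\sigma^2}=\eta .\qquad\square$$

## B Proof of Lemma 4

Let $\Pi_i$ act on finite signed measures on transcripts by overwriting $s_i$ with "none". These operators commute and satisfy $\Pi_i^2=\Pi_i$. The design does not depend on the labels, so $\mu_S=\big(\prod_{i\in S}\Pi_i\big)\mu$.

**(a)** All statements below hold $\mu$-almost surely. Concealment gives $h_i\le\tau$. On $\{r_i=1\}$ we have $h_i=-1$. On $\{r_i=0\}$ we have $h_i\ge0$, because overwriting leaves those transcripts unchanged. Hence
$$\zeta_i:=h_i+r_i\in[0,\tau].$$

The vector $r_{<i}=(r_1,\dots,r_{i-1})$ has the same law under $\mu$ and $\Pi_i\mu$. So $\mathbb E_\mu[h_i\mid r_{<i}]=0$, and
$$\pi_i:=\mathbb E_\mu[r_i\mid r_{<i}]=\mathbb E_\mu[\zeta_i\mid r_{<i}]\in[0,\tau].$$

Write $h=(\zeta-\pi)-(r-\pi)$. The first vector lies in $[-\tau,\tau]^n$, so
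$$\sum_f|\langle U_f,\zeta-\pi\rangle|\le\tau\|U\|_{\infty\to1}.$$
The coordinates of the second are martingale differences with second moments at most $\tau$. So $\mathbb E_\mu|\langle U_f,r-\pi\rangle|\le\sqrt\tau\,\|U_f\|_2$ for each $f$. Adding the bounds proves (a).

**(b)** For $b\in[0,\infty)^n$, let
$$\Phi_b=\exp\Big(\sum_ib_i(\Pi_i-I)\Big)=\prod_i\big(e^{-b_i}I+(1-e^{-b_i})\Pi_i\big).$$
This is a Markov operator, so it does not increase the total variation norm $\|\cdot\|_1$. Also $P_u^\pm=\Phi_{u^\pm}\mu$.

The path $b(t)=(1-t)u^-+tu^+$ is nonnegative on $[0,1]$ and has derivative $u$. By commutativity,
$$P_u^+-P_u^-=\int_0^1\Phi_{b(t)}\Big(\sum_iu_i(\Pi_i-I)\mu\Big)\,dt .$$
The measure in parentheses has density $\langle u,h\rangle$ with respect to $\mu$. Hence $\|P_u^+-P_u^-\|_1\le\mathbb E_\mu|\langle u,h\rangle|$. $\square$

## C Proof of Theorem 5

**Step 1: upper bounds.** The objective in (5) is convex and invariant under permutations of columns. Averaging a minimizer over the permutations that fix $A$ gives a minimizer in which $B$ has at most $N$ distinct columns.

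Taking $E=A$ shows that $\Gamma\le k$, so the minimizer has $\|E\|_{\max}\le1$. Since $B=A-E-D$, every $I\subseteq[n]$ satisfies
$$\Big(\sum_{i\in I}B_{fi}^2\Big)^{1/2}\le2\sqrt{|I|}+\|D\|_{\rm row}.$$

Use the checksum design with $\eta=\ln2$ and $q=\tau/(2+\tau)\ge\tau/3$. It is $\tau$-concealing by Theorem 3. By (1), (3) and the triangle inequality in $L_2$, estimator (4) has error at most
$$C\left(\sqrt{\frac{k+|H|}{\tau}}+\frac{\gamma_2(B)\sqrt\ell}{\tau}+\frac{\|D\|_{\rm row}}{\sqrt\tau}\right)+k\|E\|_{\max}.$$

All-or-nothing sets have $H=\emptyset$, which gives the upper bound in (a). In (b) we have $q=L/K$ and $|H|\le m$, and we output zero instead if $\sqrt{m/\tau}>k$. For (c), use (1) with $q=\tau/(1+\tau)$ and no message, or output zero.

For the lower bounds, fix a $\tau$-concealing design and an estimator with worst-case error $\rho$.

**Step 2: the term $\sqrt{k/\tau}$.** We use a Beta prior, as in [11]. Put $p=\tau/(1+\tau)$. Definition 1, applied to the event $\{s_i=\text{none}\}$, gives $P(g_i\in Y_i)\le p$.

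Fix $n'$ respondents. Draw $\theta\sim\mathrm{Beta}(a,b)$, and make each of them sensitive independently with probability $\theta$. All insensitive labels equal their guesses.

Reveal all the sets to the learner. Let $Z$ be the number of the $n'$ respondents with $g_i\in Y_i$. The answers reveal the status of these $Z$ respondents and nothing more. By the beta-binomial variance formula, the Bayes squared error for $|S|$, given the sets, is
$$\frac{(n'-Z)(n'+a+b)}{Z+a+b}\,\mathbb E[\theta(1-\theta)].$$
This is convex and decreasing in $Z$, and $\mathbb EZ\le pn'$. By Jensen's inequality, the Bayes squared error is at least
$$\frac{(1-p)\,n'(n'+a+b)}{pn'+a+b}\,\mathbb E[\theta(1-\theta)]. \tag{6}$$

Take $n'=k$ and $a=b=1$. Then $\mathbb E[\theta(1-\theta)]=1/6$, $p\le1/2$ and $pk+2\le3\tau k$. Therefore
$$\rho^2\ge\frac{k}{36\tau}. \tag{7}$$

**Step 3: the term $\Gamma$.** The map $X\mapsto\Gamma(X)$ is a norm. So there is a matrix $U$ with $\langle U,A\rangle=\Gamma$ and $\langle U,X\rangle\le\Gamma(X)$ for all $X$. Apply this inequality to rank-one sign matrices, to matrices with unit rows, and to sign matrices. We obtain, respectively,
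$$\|U\|_{\infty\to1}\le\frac1\tau,\qquad\sum_f\|U_f\|_2\le\frac1{\sqrt\tau},\qquad\sum_f\|U_f\|_1\le k .$$

Define the norm
$$\|u\|_*=\mathbb E_\mu|\langle u,h\rangle|+\sqrt\tau\,\|u\|_2+\|u\|_1/k .$$
Lemma 4(a) gives $\sum_f\|U_f\|_*\le4$. Hence some nonzero row satisfies $\langle A_f,U_f\rangle\ge\Gamma\|U_f\|_*/4$. Rescaling this row gives a vector $u$ with
$$\|u\|_*=\tfrac14,\qquad\langle A_f,u\rangle\ge\Gamma/16 .$$

Consider the random sensitive sets $S^\pm$ built from $u$. Let $Q^\pm$ be the corresponding values of $Q(f)$, and put $\Delta=\mathbb EQ^+-\mathbb EQ^-$. We have four estimates.

- Lemma 4(b) gives $\mathrm{TV}(P_u^+,P_u^-)\le1/8$.
- Markov's inequality gives $P(|S^+|>k)+P(|S^-|>k)\le\|u\|_1/k\le1/4$.
- Independence gives $\operatorname{Var}Q^++\operatorname{Var}Q^-\le\|u\|_1\le k/4$.
- Since $|1-e^{-t}-t|\le t^2/2$ for $t\ge0$, we have $\Delta\ge\Gamma/16-\|u\|_2^2/2\ge\Gamma/16-1/(32\tau)$.

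Suppose $\Delta>0$. Test $P_u^+$ against $P_u^-$ by comparing $\widehat Q(f)$ with the midpoint of the two means. The two error probabilities sum to at least $7/8$.

The test can err in only three ways: $|S^\pm|>k$; or $|Q^\pm-\mathbb EQ^\pm|\ge\Delta/4$; or $|S^\pm|\le k$ and $|\widehat Q(f)-Q^\pm|\ge\Delta/4$. By Chebyshev's inequality,
$$\frac78\le\frac14+\frac{16}{\Delta^2}\Big(\frac k4+2\rho^2\Big).$$
By (7) we have $k\le36\rho^2$, so $\Delta\le17\rho$. This also holds trivially if $\Delta\le0$.

Moreover $1/\tau\le\sqrt{k/\tau}\le6\rho$. Thus
$$\Gamma\le16\Delta+\frac1{2\tau}\le275\rho .$$
Together with (7), this proves (a).

**Step 4: product designs.** Put $q_i=P(g_i\in Y_i\mid W)$. Definition 1, applied to the events $\{W\in O,\ s_i=\text{none}\}$, gives $1/(1-q_i)\le1+\tau$ almost surely. By conditional independence,
$$\frac{d\mu_S}{d\mu}=\prod_{i\in S}\frac{1-r_i}{1-q_i},\qquad \mathbb E_\mu\Big[\frac{d\mu_S}{d\mu}\frac{d\mu_{S'}}{d\mu}\Big]\le(1+\tau)^{|S\cap S'|}.$$

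Let $\bar\mu$ be the average of $\mu_S$ over the $t$-subsets of a fixed set of $n'$ respondents. For two independent such subsets,
$$\mathbb E_\mu\Big(\frac{d\bar\mu}{d\mu}\Big)^2\le\mathbb E(1+\tau)^{|S\cap S'|}\le\sum_j\binom tj\tau^j\Big(\frac t{n'}\Big)^j\le e^{\tau t^2/n'}. \tag{8}$$

Suppose $n'\ge1/\tau$ and take $t=\min\{k,\lfloor\sqrt{n'/\tau}\rfloor\}$, so that $1\le t\le n'$. Let $\hat k$ be the estimate of $|S|$. By the Cauchy–Schwarz inequality and (8),
$$t=\mathbb E_{\bar\mu}(t-\hat k)+\mathbb E_{\bar\mu}\hat k\le\rho+\sqrt e\,\rho . \tag{9}$$
Taking $n'=n$ proves (c).

**Step 5: fixed-size sets.** The lower bound in (a) also applies to $\mathrm{err}_L$, so only the added term remains. If $m<1/\tau$, then $m<k$ and (7) suffices.

Otherwise fix $n'=m$ respondents, and give them independent uniform labels in $[K]$ in place of their guesses. Then make the members of $S$ sensitive. Reveal all the sets to the learner.

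When $S=\emptyset$, the answers of these respondents are independent given $W$ and the sets, with $P(r_i=1)=L/K\le\tau/(1+\tau)$. So the computation in Step 4 applies with $q_i=L/K$. Every label vector used lies in $\mathcal Y(k,m)$, and (9) gives $\rho\ge c\min\{k,\sqrt{m/\tau}\}$. $\square$

## D Proof of Theorem 6

For the upper bound, use all-or-nothing sets with $\eta=k^{-1/3}$ and $q=\tau/(\tau+e^\eta)$. By Theorem 3, the variance is at most $e^\eta k/\tau+O(k^{2/3})$.

For the lower bound, note that (6) holds for every $\tau>0$. Fix an integer $j\ge2$ and put $t=\lceil\sqrt k\rceil$. Take $n'=jk$, which is at most $n$ for large $k$. Take $a=(j-1)t$ and $a+b=j^2t$. Then $\mathbb E|S|=(1-1/j)k$.

The variable $\theta$ is distributed as the $a$-th smallest of $a+b-1$ independent uniform variables. Apply Hoeffding's inequality to these variables, and then to $|S|$ given $\theta$. This gives $P(|S|>k)\le e^{-\Omega_j(\sqrt k)}$.

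Clip the estimator to $[0,n']$. Its squared error under this prior is then at most $\rho^2+n'^2P(|S|>k)=\rho^2+o(1)$. Since $(1-p)/p=1/\tau$, the bound (6) is at least $(1-o(1))(1-1/j)^2k/\tau$. Letting $j\to\infty$ finishes the proof. $\square$

## E Proof of Corollary 7

Let $\bar f=\frac1n\sum_if(x_i)$, $B_{fi}=f(x_i)-\bar f$ and $Q(f)=\sum_{i\in S}B_{fi}$. Centering the vectors $v_i$ shows that $\gamma_2(B)\le2\gamma$. A direct computation gives
$$\mathrm{BE}(f)=\frac12-\frac{n}{2k(n-k)}\,Q(f). \tag{10}$$

Use all-or-nothing sets with $\eta=\ln2$ and $q=\tau/(2+\tau)$, and let $\hat f$ maximize $\widehat Q_B(f)$. By (10), the excess balanced error is at most $\frac2k\max_f|\widehat Q_B(f)-Q(f)|$. Moreover,
$$\widehat Q_B(f)-Q(f)=\sum_{i\in S}B_{fi}\Big(\frac{z_i}q-1\Big)+\frac{\langle w_f,\xi\rangle}{q}.$$

The first sum has independent centered terms, bounded by $1/q$, with total variance at most $k/q$. By Bernstein's inequality, the expected maximum of its absolute value is at most
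$$C\Big(\sqrt{k\ln(2M)/\tau}+\ln(2M)/\tau\Big).$$
We may assume $\ln(2M)\le\tau k$, since the claim is trivial otherwise. The first term then dominates.

For the noise, Appendix A gives $\lambda\,\mathbb EJ\le4$ and $\sigma\le C\sqrt{\ln(2n)}$. Hence
$$\mathbb E\max_f|\langle w_f,\xi\rangle|\le2\gamma\Big(\sigma\sqrt{2\ln(2M)}+4\Big).$$
These two bounds prove the first claim.

For the second, split the respondents into two halves and take the indicators of the halves as detectors. Let $S$ be a uniform $k$-subset of a uniformly chosen half. By (10), the wrong choice costs at least $1/2$.

By (8) with $n'=n/2$, each of the two transcript laws is within total variation distance $\frac12\sqrt{e^{2\tau k^2/n}-1}$ of $\mu$. So the choice is wrong with probability at least $\frac12\big(1-\sqrt{e^{2\tau k^2/n}-1}\big)$. $\square$
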